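# Scaled cuts with truncated history for multistage stochastic mixed-integer programs: a decidability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled-cut algorithm of Romeijnders and van der Laan converges for bounded multistage stochastic mixed-integer programs (SMIPs), but its cuts involve all earlier decisions and epigraph variables. We study the algorithm in which cuts involve only the last $r\ge1$ decisions and the last $s\ge0$ epigraph variables, while the subproblems are unchanged. For $T$-stage problems with rational data, we prove that it is decidable whether the limiting lower bound exceeds a given rational number if and only if $s=0$ or $T\le r+1$. Omitting a single binary variable from the cuts already causes undecidability, on three-stage instances of fixed size that the original algorithm solves in one backward pass. If $s\ge r$ and $T\ge r+2$, then every left-computably-enumerable number in $[0,1]$ is the limiting bound of a two-scenario instance, and convergence to the optimal value is $\Pi^0_2$-complete. If $s=1<r$, in contrast, the limit can be computed to any accuracy.

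## 1 Introduction

We study multistage stochastic mixed-integer programs (SMIPs) on a finite scenario tree with $T$ stages. Node $n$ has stage $t_n$, parent $a(n)$ and set of children $C(n)$, and it leads to child $m$ with probability $q_{nm}$. The root is node $1$. At every other node, the decision is chosen from
$$\mathcal X_n(x_{a(n)})=\{x_n\in X_n: T_nx_{a(n)}+W_nx_n=h_n\},$$
where $X_n$ is a bounded mixed-integer set. The value functions and expected cost to-go functions are
$$v_n(x_{a(n)})=\min_{x_n\in\mathcal X_n(x_{a(n)})}c_n^\top x_n+Q_n(x_n),\qquad Q_n(x_n)=\sum_{m\in C(n)}q_{nm}v_m(x_n),$$
and the optimal value is $\eta^*=\min_{x_1\in X_1}c_1^\top x_1+Q_1(x_1)$.

Linear cuts in $x_n$ suffice to compute $\eta^*$ when the states are binary [15]. For general states and two stages, van der Laan and Romeijnders [13] introduced *scaled cuts*, which use the current outer approximation of $Q_1$ to generate a better one. Romeijnders and van der Laan [10] extended these cuts to any number of stages. Their algorithm maintains a convex outer approximation $\varphi_n$ at every node, and $\varphi_1$ converges uniformly to the convex envelope of $Q_1$ [10, Theorem 11].

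The price is dimension. The function $\varphi_n$ depends on the decision $x_j$ and the epigraph variable $\theta_j\ge\varphi_j$ of every ancestor $j$. Section 5.3 of [10] therefore suggests keeping fewer earlier decisions and lower bounds, trading strength for tractability. It analyzes the schemes that keep $r$ decisions and no epigraph variables. This leaves open what happens between these schemes and the full algorithm.

We consider the *$(r,s)$-scheme*, which keeps $r$ decisions and $s$ epigraph variables and sets all other cut coefficients to zero. Its lower bounds increase to a limit $\eta_\infty\le\eta^*$. One might expect $\eta_\infty$ to be the value of a finite relaxation, as it is at both ends of the family. We show that this fails as soon as some epigraph variable is kept and some decision is forgotten.

| Memory | The limit $\eta_\infty$ | Is $\eta_\infty>\gamma$ decidable for rational $\gamma$? |
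|---|---|---|
| $s=0$ or $T\le r+1$ | rational and exactly computable | yes |
| $T\ge r+2$, $s=1<r$ | computable to any accuracy | no |
| $T\ge r+2$, $2\le s<r$ | approximability left open | no |
| $T\ge r+2$, $s\ge r$ | can be a non-computable number | no |

The cause is feedback. Through $\theta_j$, the cuts at an ancestor shrink the set over which its descendants convexify. If a decision is forgotten, different branches can support each other's underestimates indefinitely, and this process can carry out an arbitrary computation.

Our main contributions are the following.

- We determine exactly for which $(r,s,T)$ the limit can be compared with a rational number (Theorem 5).
- We show that the convergence theorem of [10] does not survive the loss of one binary coordinate. It then becomes undecidable whether the initial bound is ever improved (Theorem 4).
- For $s\ge r$ and $T\ge r+2$, we characterize the possible limits in $[0,1]$ and the complexity of deciding whether $\eta_\infty=\eta^*$ (Theorem 3). Even when $\eta_\infty=\eta^*$, no computable function bounds the time until the first improvement (Corollary 1).
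- We compute the limit exactly if $s=0$ or $T\le r+1$, and to any accuracy if $s=1<r$ (Theorems 1 and 2).

The closest earlier results are Theorems 11 and 12 of [10], which cover the two ends of the family. Restricting cut coefficients is an established way to save work; see Chen and Luedtke [1] and Dey, Molinaro and Wang [3]. Familiar negative results concern infinite convergence [2] or large iteration counts [14] on the way to a computable target. Here the target itself can be non-computable.

Our simulation borrows from Monniaux [6, 7], who proved that the existence of polyhedral program invariants is undecidable. From [6] we take the use of a parabola to stop convex combinations from creating false configurations, and the encoding of control states as vertices of a simplex. Undecidability for attractors of affine maps goes back to Dube [4]. We also use the cancellation argument of Rådström [8].

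Section 2 defines the schemes and develops our tools. Section 3 treats computable limits, and Section 4 contains the constructions and the classification. Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notation and assumptions

We write $x_{[n]}$ for the decisions on the path from the root to $n$, and $S_{[n]}$ for the set of feasible such vectors. Along a fixed path we also index variables by their stage. All probability measures are finitely supported.

A real number is *left-computably-enumerable* (left-c.e.) if it is the limit of a computable non-decreasing sequence of rationals. Such numbers need not be computable; the halting probability is an example. The class $\Pi^0_2$ consists of the properties of the form "for all $i$ there is a $k$ such that a decidable relation holds".

Our assumptions are essentially those of [10].

(i) All data are rational, all $q_{nm}$ are positive, and all leaves are in stage $T$.

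(ii) Every $X_n$ is a non-empty bounded mixed-integer polyhedral set, and $X_1$ includes the first-stage constraints. Hence $S_{[n]}$ is a finite union of rational polytopes.

(iii) We have $\mathcal X_n(x)\neq\emptyset$ for all $x\in X_{a(n)}$.

(iv) We have $0\le Q_n\le U_n$ for given rationals $U_n$, with $U_n=0$ at the leaves.

Non-negativity can be arranged by adding a constant to the last-stage costs. It allows us to start every scheme from the zero approximation.

## 2 Preliminaries

### 2.1 Truncated scaled cuts

Fix $r\ge1$ and $s\ge0$. A *history* at node $n$ is a vector $\omega=(x_{[n]},\theta_{[n]})$ with $x_{[n]}\in S_{[n]}$ and $0\le\theta_j\le U_j$ along the path. Its restriction to the parent is denoted by $\omega^-$. At the root, conditions on $\omega^-$ are void.

**Definition 1.** *A node $n$ in stage $t$ remembers the vector*
$$w_n(\omega)=(x_{t-r+1},\dots,x_t,\ \theta_{t-s},\dots,\theta_{t-1}),$$
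*where indices below $1$ are omitted. Let $\varphi=\{\varphi_n\}$ be a family of closed convex functions of $w_n$ with values in $[0,\infty]$, equal to zero at the leaves. We define*
$$\Theta_n(\varphi)=\{\omega:\ \varphi_j(w_j(\omega))\le\theta_j\text{ for all }j\text{ on the path to }n,\text{ including }n\}.$$
*The family is* valid *if $\varphi_n(w_n(\omega))\le Q_n(x_n)$ for all $n$ and all histories with $\omega^-\in\Theta_{a(n)}(\varphi)$.*

For $\omega\in\Theta_n(\varphi)$ and $m\in C(n)$, let
$$\hat v_m(\omega)=\min_{x_m\in\mathcal X_m(x_n)}c_m^\top x_m+\varphi_m(w_m),\qquad V_n(\omega)=\sum_{m\in C(n)}q_{nm}\hat v_m(\omega).$$
Both functions depend on $\omega$ only through $P_n\omega:=(w_n(\omega),\theta_n)$. For a valid family, $V_n\le Q_n$.

**Definition 2.** *Let $\Pi_m(\varphi)$ consist of all $(\alpha_m,\beta_m,\tau_m)$ with $\tau_m\ge0$ and*
$$\hat v_m(\omega)\ge\alpha_m-\beta_m^\top w_n(\omega)-\tau_m\theta_n\qquad\text{for all }\omega\in\Theta_n(\varphi).$$
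*The truncated scaled cut closure at a non-leaf node $n$ is*
$$SCC_n(\varphi)(w)=\sup\left\{\frac{\sum_m q_{nm}(\alpha_m-\beta_m^\top w)}{1+\sum_m q_{nm}\tau_m}:\ (\alpha_m,\beta_m,\tau_m)\in\Pi_m(\varphi),\ m\in C(n)\right\}.$$
*The $(r,s)$-scheme starts from $\varphi^0=0$ and follows a sequence $n_1,n_2,\dots$ of non-leaf nodes in which each occurs infinitely often. Step $k$ replaces $\varphi_n$ by $\max\{\varphi_n,SCC_n(\varphi)\}$ for $n=n_k$, which gives $\varphi^k$. We put $\varphi^\infty=\sup_k\varphi^k$ and*
$$\eta_k=\min_{x_1\in X_1}c_1^\top x_1+\varphi^k_1(x_1),\qquad k=0,1,\dots,\infty.$$

For $r\ge T-1$ and $s\ge T-2$, this is the algorithm of [10, Definition 12], which we call the *full algorithm*. For $s=0$, it is the scheme of [10, Definition 16], under the reachability convention of [10, Remark 3]. Only the cut coefficients are truncated: the subproblems still contain all constraints of all ancestors.

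### 2.2 Splittings

We use a primal description of the closure, which adapts [10, Theorems 4 and 5].

**Definition 3.** *A* splitting *of $(w,\theta)$ at node $n$ is a family of probability measures $\mu_m$ on $\Theta_n(\varphi)$, one for each $m\in C(n)$, such that*
$$\mathbb E_{\mu_m}[w_n]=w,\qquad \mathbb E_{\mu_m}[\theta_n]\le\theta,\qquad \sum_m q_{nm}\mathbb E_{\mu_m}[\hat v_m]\le\theta .$$

**Lemma 1.** *Let $\varphi$ be valid. Then $SCC_n(\varphi)(w)\le\theta$ if and only if $(w,\theta)$ has a splitting.*

Below, a superscript $k$ on $\hat v_m$ or $V_n$ refers to $\varphi^k$.

**Lemma 2.** *Every $(r,s)$-scheme has the following properties, where $n$ is a non-leaf node in (iii)–(v).*

*(i) Each $\varphi^k$, $k\le\infty$, is valid. For finite $k$, the bound $\eta_k$ is rational and computable from $n_1,\dots,n_k$. Moreover, $\eta_k\uparrow\eta_\infty\le\eta^*$, and $\eta_\infty$ does not depend on the node sequence.*

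*(ii) For $k\le\infty$, the function $\varphi_n^k$ is non-increasing in each $\theta_j$ on $\theta_j\le U_j$. Hence raising epigraph variables within their bounds preserves membership in $\Theta_n(\varphi^k)$.*

*(iii) If $\omega\in\Theta_n(\varphi^k)$ and $V^k_n(\omega)\le\theta_n$, then $\varphi_n^{k+1}(w_n(\omega))\le\theta_n$.*

*(iv) If $\varphi_n^\infty(w)\le\theta$, then $(w,\theta)$ has a splitting with respect to $\varphi^\infty$.*

*(v) If $\omega\in\Theta_n(\varphi^\infty)$ and $P_n\omega$ is an extreme point of $\operatorname{conv}P_n\Theta_n(\varphi^\infty)$, then $V_n^\infty(\omega)\le\theta_n$.*

### 2.3 Convexified rule systems

Both of our constructions simulate the following iteration.

**Definition 4.** *Let $Y=[0,1]^d$. A* rule system *is a finite union $R\subseteq[0,1]\times Y^3$ of rational polytopes. In a rule $(\lambda,y,y',y'')\in R$, we call $y$ the* head *and $y',y''$ the* premises. *Define*
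$$\Gamma_\lambda(Z)=\operatorname{conv}\{y:(\lambda,y,y',y'')\in R\text{ for some }y',y''\in Z\},$$
*and let $Z_0(\lambda)=Y$ and $Z_{k+1}(\lambda)=\Gamma_\lambda(Z_k(\lambda))$. We call $\lambda\in[0,1]$* viable *if all $Z_k(\lambda)$ are non-empty, and we put*
$$\operatorname{val}(R)=\inf(\{\lambda:\lambda\text{ viable}\}\cup\{1\}).$$

**Lemma 3.** *If $\emptyset\ne Z\subseteq\Gamma_\lambda(Z)$, then $\lambda$ is viable. Conversely, if $\lambda$ is viable, then such a set $Z$ exists and can be chosen compact.*

Let $D_0,D_1,\dots$ be a standard list of the computably enumerable sets of dyadic rationals in $[0,1)$, and put $\gamma_e=\sup(D_e\cup\{0\})$. The numbers $\gamma_e$ are exactly the left-c.e. numbers in $[0,1]$.

**Proposition 1.** *There is a computable sequence of rule systems $R_e$, whose descriptions differ only in uniformly bounded right-hand sides, such that $\lambda\in[0,1]$ is viable for $R_e$ if and only if $\lambda\ge\gamma_e$.*

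Next, we express viability as a relation between two projections. Given $R$, define two sets of pairs $(u^1,u^2)$:
$$A:\quad u^1=(\lambda,y',y'',1),\quad u^2\in\{(\lambda,y,0),(\lambda,y,2)\},\qquad(\lambda,y,y',y'')\in R,$$
$$B:\quad u^1\in\{(\lambda,2y,0,0),(\lambda,0,2y,2)\},\quad u^2=(\lambda,y,1),\qquad(\lambda,y)\in[0,1]\times Y.$$
We call the last coordinate of $u^i$ its *tag*. On $A$ only $u^1$ has tag $1$, and on $B$ only $u^2$ does.

Both sets are finite unions of polytopes. We append to each point a unit vector $\delta$ that names a polytope containing it. With big-$M$ constraints, $A$, $B$ and $A\cup B$ then become mixed-integer polyhedral sets of triples $(u^1,u^2,\delta)$, with all coordinates in $[0,2]$.

Let $A_k(\lambda)$ be the points of $A$ with parameter $\lambda$ and $y',y''\in Z_k(\lambda)$. Let $B_k(\lambda)$ be the points of $B$ with parameter $\lambda$ and $y\in Z_k(\lambda)$. Both sequences decrease in $k$.

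**Lemma 4.** *(i) For all $k$ and $\lambda$,*
$$u^1(A_{k+1}(\lambda))\subseteq\operatorname{conv}u^1(B_k(\lambda)),\qquad u^2(B_{k+1}(\lambda))\subseteq\operatorname{conv}u^2(A_k(\lambda)).$$
*(ii) Let $A'\subseteq A$ and $B'\subseteq B$ be compact and not both empty. If*
$$u^1(A')\subseteq\operatorname{conv}u^1(B')\quad\text{and}\quad u^2(B')\subseteq\operatorname{conv}u^2(A'),\tag{1}$$
*then the largest value of $\lambda$ on $A'\cup B'$ is viable.*

## 3 Truncations with a computable limit

If no non-leaf node forgets a decision, or if no epigraph variable is kept, then the limit has a finite description.

**Theorem 1.** *Suppose that $s=0$ or $T\le r+1$. Then $\eta_\infty$ is rational and can be computed exactly from the instance.*

For $s=0$ and for the full algorithm, this is essentially contained in [10]. The additional content is that, when all decisions are kept, the number of epigraph variables may be arbitrary.

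The next result covers schemes that forget decisions and keep only the parent's epigraph variable. It requires that the parent's decision is kept too.

**Theorem 2.** *Suppose that $s=1<r$. There is an algorithm that, given an instance and a rational $\varepsilon>0$, returns a rational number within $\varepsilon$ of $\eta_\infty$.*

The scheme itself supplies lower bounds on $\eta_\infty$. The proof supplies matching upper bounds, in the form of finite sets of points that can never be cut off.

## 4 Truncations with an undecidable limit

Throughout this section, $T\ge r+2$. We describe instances with $r+2$ stages and pad them with zero-cost nodes if needed. We take $U_n=3$ at all non-leaf nodes.

Two kinds of nodes occur. A *copy node* has a decision equal to a given subvector of its parent's decision. A node that *pays* $g(j)$, for a bounded integer coordinate $j$ of its parent, has binary variables $z_i$ with $\sum_i z_i=1$ and $\sum_i iz_i=j$, and cost $\sum_i g(i)z_i$. At a copy node, $X_n$ is a box in which $j$ is integer, so that recourse is always feasible.

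### 4.1 Keeping an epigraph variable longer than its decision

**Definition 5.** *The instance $I(R)$ has $X_1=A\cup B$, no first-stage cost, and two equally likely scenarios. In scenario $i\in\{1,2\}$, the nodes in stages $2,\dots,r+1$ copy $u^i$, and the node in stage $2$ has cost $\lambda$. The node in stage $r+2$ pays $2$ if the tag of $u^i$ is $1$, and $0$ otherwise.*

Exactly one scenario makes the final payment, so $Q_1=\lambda+1$ and $\eta^*=1$. Both payments are affine functions of $\delta$. Hence the full algorithm attains the bound $1$ in one backward pass.

**Proposition 2.** *Let $s\ge r$ and $T\ge r+2$. On $I(R)$, the $(r,s)$-scheme has limit $\eta_\infty=\operatorname{val}(R)$.*

**Example 1.** Let $Y=[0,1]^2$, with points $(z,\zeta)$. For $b\in\{0,1\}$, take the rules
$$(z,\zeta)=\Big(\frac{z'+b}{2},\frac{\zeta'+2bz'+b}{4}\Big),\qquad \zeta''\le\lambda,\qquad 1-z''\le\lambda .$$
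Each rule has $\zeta-z^2=(\zeta'-z'^2)/4$, and this function is concave. Its minimum $m$ over a non-empty compact set $Z\subseteq\Gamma_\lambda(Z)$ thus satisfies $m\ge m/4$, so $m\ge0$. The second premise then forces $(1-\lambda)^2\le\lambda$. Conversely, under this inequality the arc $Z=\{(z,z^2):0\le z\le1\}$ satisfies $Z\subseteq\Gamma_\lambda(Z)$. Hence, on a rational instance with three stages and two scenarios, the $(1,1)$-scheme converges to $(3-\sqrt5)/2$.

With Proposition 1, we obtain all possible limits.

**Theorem 3.** *Let $s\ge r$ and $T\ge r+2$. There is a computable sequence of two-scenario instances with $\eta^*=1$, differing only in the first-stage right-hand side, with the following properties.*

*(i) Their limits $\eta_\infty$ are exactly the left-c.e. numbers in $[0,1]$. Conversely, the limit on any rational instance is left-c.e.*

*(ii) No algorithm distinguishes $\eta_\infty=0$ from $\eta_\infty=1$, even if one of the two is promised to hold.*

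*(iii) Deciding whether $\eta_\infty=\eta^*$ is $\Pi_2^0$-complete.*

### 4.2 Forgetting a single binary variable

If $s<r$, every remembered epigraph variable comes with its decision, and the previous construction does not apply. All children of a node then remember that node's entire decision, so we cannot show them different projections of it. Instead, we imitate the two projections by adding two layers of auxiliary points.

Consider vectors $\xi=(j,\xi^1,\xi^2,\delta)$ with all coordinates in $[-8,8]$ and with $j$ and $\delta$ integer. Define four layers:
$$\begin{aligned}
L_0&=\{\xi:\ j=0,\ \xi^1=0\}, &\qquad L_1&=\{(1,u^1,2u^2,\delta):(u^1,u^2,\delta)\in A_0(0)\},\\
L_3&=\{\xi:\ j=3,\ \xi^2=0\}, & L_2&=\{(2,2u^1,u^2,\delta):(u^1,u^2,\delta)\in B_0(0)\}.
\end{aligned}$$
To write a point of $L_1$ as a midpoint between layers $0$ and $2$, only $u^1$ has to match. For a point of $L_2$ between layers $1$ and $3$, only $u^2$ has to match.

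**Definition 6.** *The instance $J(R)$ has first-stage cost $1+3b-j$ and*
$$X_1=\{(b,\xi):\ b\in\{0,1\},\ 0\le j-2b\le1,\ \xi\in L_j\}.$$
*The nodes in stages $2,\dots,r$ form a path and copy $\xi$. The node $n^*$ in stage $r$ has three equally likely children $m_1,m_2,m_3$.*

- *Node $m_1$ copies $\xi$, and its child pays $3$ if $j$ is odd.*
- *Node $m_2$ copies $\xi$, and its child pays $3$ if $j$ is even.*
- *Node $m_3$ pays $-3$ if $j\in\{0,3\}$, and it has a zero-cost child.*

*All other costs are zero.*

The numbers $b$ and $j-2b$ are the binary digits of $j$. The condition $\xi\in L_j$ can therefore be written with big-$M$ constraints and no further variables. The constant in the cost can be modelled by a fixed variable.

In stages $1,\dots,r$, we have $Q_n=1$ for $j\in\{1,2\}$ and $Q_n=0$ otherwise. The total costs on the four layers are $1,1,3,1$, so $\eta^*=1$. The full algorithm again needs only one backward pass. It finds the cuts $3(j-2b)$ at $m_1$ and $3(1-j+2b)$ at $m_2$, and then the cut $j-3b$ along the path to the root.

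**Proposition 3.** *Let $s\ge1$ and $T\ge r+2$. On $J(R)$, the $(r,s)$-scheme has $\eta_\infty=0$ if and only if $0$ is viable for $R$.*

**Theorem 4.** *Let $s\ge1$ and $T\ge r+2$. There is a computable sequence of three-scenario instances with $\eta_0=0$ and $\eta^*=1$, differing only in the first-stage right-hand side, on which it is undecidable whether $\eta_k>0$ for some $k$.*

*For $r=1$ and $T=3$, the scheme acts on these instances as the full algorithm with one change: second-stage cuts have coefficient zero on the binary variable $b$.*

All objective values of $J(R)$ are integers, so any positive bound proves optimality after rounding. It is thus undecidable whether the truncated algorithm ever solves the instance in this sense.

### 4.3 The decidability threshold

Theorems 1 and 4 together give our classification.

**Theorem 5.** *Fix $r\ge1$, $s\ge0$ and $T\ge2$. Given a $T$-stage instance and a rational $\gamma$, consider the problem of deciding whether the $(r,s)$-scheme has $\eta_\infty>\gamma$. This problem is decidable if and only if $s=0$ or $T\le r+1$.*

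There is also a consequence for iteration counts.

**Corollary 1.** *Let $s\ge1$ and $T\ge r+2$, and let the node sequence be computable from the instance. There is no computable function $f$ of the input length $N$ such that $\eta_{f(N)}>\eta_0$ whenever $\eta_\infty>\eta_0$. If $s\ge r$, this remains true on instances with $\eta_0=0$ and $\eta_\infty=\eta^*=1$.*

## 5 Conclusion and discussion

The full algorithm of [10] and its hierarchy without epigraph variables both have rational, computable limits. Neither result extends to the schemes between them that forget a decision. One omitted binary coordinate in the first, or one added epigraph variable in the second when $T\ge r+2$, makes the strength of the method undecidable.

These are worst-case statements. Our undecidable families have fixed but large size, and they use continuous state variables. The results concern truncated cut coefficients, and schemes that also relax the subproblems may behave differently.

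We leave two questions open for $T\ge r+2$. The first is whether $\eta_\infty$ can always be approximated when $2\le s<r$. The second is whether the equality $\eta_\infty=\eta^*$ is decidable when $1\le s<r$.

## Appendix

We repeatedly use the following consequence of compactness and Carathéodory's theorem.

**(F)** For a decreasing sequence of compact sets in Euclidean space, linear images and convex hulls commute with the intersection.

**Proof of Lemma 1.** Suppose that a splitting exists. Taking expectations in the definition of $\Pi_m(\varphi)$ gives $\alpha_m-\beta_m^\top w\le\mathbb E_{\mu_m}[\hat v_m]+\tau_m\theta$. Summing with weights $q_{nm}$ shows that every scaled cut is at most $\theta$ at $w$.

For the converse, let $M$ be a rational upper bound on all $v_m$, and define
$$E_m=\{(w_n(\omega),\theta_n,\kappa):\ \omega\in\Theta_n(\varphi),\ x_m\in\mathcal X_m(x_n),\ c_m^\top x_m+\varphi_m(w_m)\le\kappa\le M\}.$$
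This set is compact, and it is non-empty by validity. A splitting exists if and only if $E=\prod_m\operatorname{conv}E_m$ meets
$$G=\Big\{(w^m,\theta^m,\kappa^m)_m:\ w^m=w,\ \theta^m\le\theta\ \ \forall m,\ \ \sum_m q_{nm}\kappa^m\le\theta\Big\}.$$
If the two sets are disjoint, there is a linear function $\sum_m q_{nm}(\beta_m^\top w^m+\tau_m\theta^m+\sigma_m\kappa^m)$ whose minimum on $E$ exceeds its supremum on $G$. Since the supremum is finite, all $\tau_m$ are non-negative and all $\sigma_m$ equal one number $\sigma\ge0$. The supremum is then $\sum_m q_{nm}(\beta_m^\top w+\tau_m\theta)+\sigma\theta$.

Because $E$ is compact, the strict inequality survives a small increase of $\sigma$. We may therefore normalize to $\sigma=1$. Let $\alpha_m$ be the minimum of $\beta_m^\top w^m+\tau_m\theta^m+\kappa^m$ on $E_m$. Then $(\alpha_m,\beta_m,\tau_m)\in\Pi_m(\varphi)$, and the resulting scaled cut exceeds $\theta$ at $w$. $\square$

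**Proof of Lemma 2.** (i) Suppose that $\varphi^k$ is valid and that $\omega^-\in\Theta_{a(n)}(\varphi^k)$. Set $\theta_n=Q_n(x_n)$. Then $\omega\in\Theta_n(\varphi^k)$, and the point masses at $\omega$ form a splitting of $P_n\omega$. By Lemma 1, an update at $n$ preserves validity at $n$. At other nodes, the set on which validity is required can only shrink. Hence all $\varphi^k$ are valid, and so is their supremum.

If the functions in $\varphi^k$ have rational polyhedral epigraphs, then each $E_m$ is a computable finite union of rational polytopes. By the proof of Lemma 1, the epigraph of the closure is a projection of a computable rational polyhedron. Thus $\eta_k$ is rational and computable. We have $\eta_k\uparrow\eta_\infty$ because the $\varphi_1^k$ are increasing lower semi-continuous functions on a compact set.

If $\varphi\le\varphi'$, then $\Pi_m(\varphi)\subseteq\Pi_m(\varphi')$. Updates are therefore monotone, and they never decrease a function. Every finite node sequence is a subsequence of every sequence allowed in Definition 2, so all limits coincide.

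(ii) We use induction on $k$. An increase of $\theta_j$ within its bound has the form $\theta_j\mapsto(1-t)\theta_j+tU_j$ with $t\in[0,1]$. Apply this map to all support points of a splitting. By the induction hypothesis, they remain in $\Theta_n(\varphi^k)$ and no $\hat v^k_m$ increases. We obtain a splitting of the raised point, and Lemma 1 completes the step. The property passes to the supremum.

(iii) The point masses at $\omega$ form a splitting of $P_n\omega$.

(iv) By Lemma 1, the set $E$ formed with $\varphi^k$ meets $G$ whenever $n_{k+1}=n$. These compact sets decrease in $k$. By (F), their intersection is the set $E$ formed with $\varphi^\infty$, which therefore also meets $G$.

(v) If $\theta_n=U_n$, the claim follows from validity. Otherwise, extremality gives $\theta_n=\varphi_n^\infty(w_n(\omega))$. Take a splitting from (iv). By Jensen's inequality, the mean of the last epigraph variable under each $\mu_m$ is at least $\theta_n$, and hence equal to it. So $P_n$ has mean $P_n\omega$ under $\mu_m$, and by extremality it is constant on the support. The last condition in Definition 3 becomes $V_n^\infty(\omega)\le\theta_n$. $\square$

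**Proof of Lemma 3.** The map $\Gamma_\lambda$ is monotone, so $Z\subseteq\Gamma_\lambda(Z)$ implies $Z\subseteq Z_k(\lambda)$ for all $k$. Conversely, the sets $Z_k(\lambda)$ are compact and decreasing. If all are non-empty, then so is their intersection $Z$, and $Z=\Gamma_\lambda(Z)$ by (F). $\square$

**Proof of Proposition 1.** We first describe a machine with registers $z\in[0,1]^g$ and a finite set of control states.

Counter machines with a fixed number of counters are universal [5]. Hence there is a single counter program that, on input $e$, runs forever and lists the elements of $D_e$. Store a counter value $c$ as $z_i=2^{-c}$. An increment is $z_i\mapsto z_i/2$, the zero test is $z_i=1$, and a decrement is $z_i\mapsto2z_i$ under the condition $z_i\le1/2$.

Add one more register, initially zero. For each listed number, the program feeds its binary digits $b$, least significant first, into this register by $z_g\mapsto(z_g+b)/2$. It then takes a transition that requires $z_g\le\lambda$ and resets $z_g$ to zero.

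This machine has an infinite run if and only if $\lambda\ge\gamma_e$. Each transition $p\to p'$ consists of a closed rational polyhedral condition on $(\lambda,z)$ and an update $F(z)_i=a_iz_i+b_i$. Only the initial configuration $(p_0,z^0)$ depends on $e$.

We now define $R_e$. Squares of vectors are taken coordinatewise. Lift each update to the affine map
$$\hat F(z,\zeta)=\big(F(z),\ (a_i^2\zeta_i+2a_ib_iz_i+b_i^2)_i\big).$$
This map multiplies $\zeta_i-z_i^2$ by $a_i^2$. In particular, it sends $(z,z^2)$ to $(F(z),F(z)^2)$. Heads and premises have the form $(\mathbf 1_p,z,\zeta)$, where the label $\mathbf 1_p$ is a unit vector indexed by a control state or by an extra symbol $*$. There are two kinds of rules, both restricted to $[0,1]\times Y^3$.

- *Machine rules.* For each transition $p\to p'$ with update $F$, and each $(\lambda,z)$ satisfying its condition,
$$y=(\mathbf 1_p,z,\zeta),\qquad y'=(\mathbf 1_{p'},\hat F(z,\zeta)),\qquad y''=(\mathbf 1_*,z,\zeta).$$
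- *Parabola rules.* For each $b\in\{0,1\}^g$, with $F_b(z)=(z+b)/2$,
$$y=(\mathbf 1_*,\hat F_b(z,\zeta)),\qquad y'=(\mathbf 1_*,z,\zeta),\qquad y''=(\mathbf 1_{p_0},z^0,(z^0)^2).$$

The index $e$ enters only through the constants $2^{-e}$ and $4^{-e}$ in the last premise.

Suppose that there is an infinite run. Let $Z$ consist of the points $(\mathbf 1_p,z,z^2)$ for all its configurations $(p,z)$, together with the points $(\mathbf 1_*,z,z^2)$ for all $z\in[0,1]^g$. Each point of $Z$ is the head of a rule with premises in $Z$. Hence $\lambda$ is viable.

Conversely, let $Z\subseteq\Gamma_\lambda(Z)$ be non-empty and compact. Call a rule *active* if it has parameter $\lambda$ and premises in $Z$. Since labels are vertices of a simplex, a point of $Z$ with label $\mathbf 1_p$ is a convex combination of active heads with that label.

Some rule is active, and every rule has a premise with label $\mathbf 1_*$. So the set $Z_*$ of points of $Z$ with this label is non-empty. Consequently some parabola rule is active, and $(\mathbf 1_{p_0},z^0,(z^0)^2)\in Z$.

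Let $m_i$ be the minimum of the concave function $\zeta_i-z_i^2$ on $Z_*$. This function is at least $m_i/4$ on the active heads of parabola rules, and hence on $Z_*$. Thus $m_i\ge0$. By its second premise, every active machine rule has a head with $\zeta\ge z^2$.

Now let $(\mathbf 1_p,z,z^2)\in Z$ with $p\ne*$. This point is a convex combination of active machine heads. Strict convexity of the square forces all of them to equal the point itself. So a transition applies to $(p,z)$, and its successor $(\mathbf 1_{p'},F(z),F(z)^2)$ lies in $Z$. Starting from the initial configuration, we obtain an infinite run. $\square$

**Proof of Lemma 4.** (i) The vector $(\lambda,y',y'',1)$ is the midpoint of $(\lambda,2y',0,0)$ and $(\lambda,0,2y'',2)$. This gives the first inclusion. Every $y\in Z_{k+1}(\lambda)$ is a convex combination of heads with premises in $Z_k(\lambda)$, and each such head occurs in $A_k(\lambda)$ with tags $0$ and $2$. This gives the second.

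(ii) Restrict both sets to the largest value of $\lambda$. This preserves (1), so both restricted sets are non-empty. Let $Z$ be the convex hull of the vectors $y$ that occur in the restricted set $B'$. In the first inclusion of (1), the tags force weight $1/2$ on each of the two kinds of points of $B'$. Hence the premises of every point of the restricted set $A'$ lie in $Z$. The second inclusion now gives $Z\subseteq\Gamma_\lambda(Z)$, and Lemma 3 applies. $\square$

**Proof of Theorem 1.** Write $\Theta_n=\Theta_n(\varphi^\infty)$. For $i\le t_n$, let $H_n^i$ be the set of histories with $\theta_j=U_j$ in all stages $j<i$, and let $\Theta_n^i=\Theta_n\cap H_n^i$. By backward induction on $i=T,\dots,1$, we compute $\Theta^i_n$ as a finite union of rational polytopes for all nodes with $i\le t_n\le i+s$. This suffices, since $\eta_\infty$ is the minimum of $c_1^\top x_1+\theta_1$ over $\Theta_1^1$.

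Fix $i$ and consider the nodes with $i\le t_n\le i+s+1$. Call such a node *terminal* if it is a leaf or if $t_n=i+s+1$. Define $G_n\subseteq H_n^i$ backward through the tree as follows.

- At a leaf, $G_n=H_n^i$.
- At any other terminal node, $\omega\in G_n$ if raising $\theta_i$ to $U_i$ gives a point of $\Theta_n^{i+1}$.
- At a non-terminal node, $\omega\in G_n$ if it has extensions $(\omega,x_m,\theta_m)\in G_m$, $m\in C(n)$, with $\sum_m q_{nm}(c_m^\top x_m+\theta_m)\le\theta_n$.

These sets are computable finite unions of rational polytopes. At terminal nodes, $\Theta_n^i\subseteq G_n$ by Lemma 2(ii). At these nodes we also have $\varphi_n^\infty(w_n)\le\theta_n$ on $G_n$, because a node in stage $i+s+1$ does not remember $\theta_i$.

*Claim 1. If $\omega\in G_n$ and $\omega^-\in\Theta_{a(n)}(\varphi^k)$, then $\omega\in\Theta_n(\varphi^k)$.*

This holds at terminal nodes and for $k=0$. Assume it for $k$, and let $\omega\in G_n$ with $n$ non-terminal and $\omega^-\in\Theta_{a(n)}(\varphi^{k+1})$. The hypothesis gives $\omega\in\Theta_n(\varphi^k)$, and then places the extensions of $\omega$ in $\Theta_m(\varphi^k)$. Hence $V_n^k(\omega)\le\theta_n$, and Lemma 2(iii) completes the step.

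*Claim 2. If $\omega\in\Theta_n^i$ and $P_n\omega$ is extreme in $\operatorname{conv}P_n\Theta_n^i$, then $\omega\in G_n$.*

This holds at terminal nodes, and we proceed backward. By Lemma 2(ii), $\operatorname{conv}P_n\Theta_n^i$ is the face of $\operatorname{conv}P_n\Theta_n$ on which the remembered $\theta_j$, $j<i$, equal $U_j$. Lemma 2(v) therefore gives $V_n^\infty(\omega)\le\theta_n$.

For each child $m$, minimize $c_m^\top x_m+\theta_m$ over the extensions of $\omega$ in $\Theta_m^i$. The minimum is $\hat v^\infty_m(\omega)$. If $m$ is terminal, any minimizer lies in $G_m$. Otherwise $s\ge1$, so $T\le r+1$. Then $P_n$ and $P_m$ discard only coordinates that are constant on $H_n^i$ and $H_m^i$. Thus $\omega$ is extreme in $\operatorname{conv}\Theta^i_n$, and the convex hull of its extensions is a face of $\operatorname{conv}\Theta_m^i$. We can choose a minimizer that is extreme, and it lies in $G_m$ by induction. Hence $\omega\in G_n$.

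Let $G_n^-=\{\omega\in G_n:\omega^-\in\Theta_{a(n)}\}$. The two claims show that $\operatorname{conv}P_n\Theta_n^i=\operatorname{conv}P_nG_n^-$. Since $\varphi_n^\infty$ is convex,
$$\Theta_n^i=\{\omega\in H_n^i:\ \omega^-\in\Theta_{a(n)},\ P_n\omega\in\operatorname{conv}P_nG_n^-\}.$$
For $t_n=i$, the condition on $\omega^-$ holds by validity. For $t_n>i$, it reads $\omega^-\in\Theta^i_{a(n)}$. A forward pass thus computes all required sets. $\square$

**Proof of Theorem 2.** For $x\in S_{[n]}$, let $\bar x$ denote the decisions remembered at $n$. Let $\tilde x$ be the part of $\bar x$ that the children of $n$ remember. Since $r\ge2$, it includes $x_n$. Since $s=1$, the function $V_n$ depends only on $(\tilde x,\theta_n)$.

Let $\omega(x,\theta)$ be the history with decisions $x$, with $\theta_n=\theta$, and with all earlier epigraph variables at their upper bounds. Define the compact set
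$$K_n=\{(x,\theta):\ \omega(x,\theta)\in\Theta_n(\varphi^\infty),\ V_n^\infty(\omega(x,\theta))\le\theta\},$$
where $V_n=0$ at leaves. For feasible $x$, membership depends only on $(\bar x,\theta)$. Lemma 2(ii) and (v) give the following property.

$(*)$ For every $\omega\in\Theta_n(\varphi^\infty)$, the point $P_n\omega$ is a convex combination of points $P_n\omega'$ with $\omega'\in\Theta_n(\varphi^\infty)$ and $(x'_{[n]},\theta'_n)\in K_n$.

*Certificates.* Consider finite sets $F_n\subseteq S_{[n]}\times\mathbb R_+$. A pair $(x,\theta)$ is *covered* by $F_n$ if some convex combination of points of $F_n$ has remembered decisions $\bar x$ and last coordinate at most $\theta$.

We call the family a *certificate* if the following holds for every $(x,\theta)\in F_n$ with $\theta<U_n$. For each child $m$, there are $x_m\in\mathcal X_m(x_n)$ and a probability measure on tuples $(x',x'_m,\theta',\kappa)$, with $((x',x'_m),\kappa)\in F_m$ and $(x',\theta')$ covered by $F_n$, such that
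$$\mathbb E_m[(\tilde x',x'_m)]=(\tilde x,x_m),\qquad\mathbb E_m[\theta']\le\theta,\qquad\sum_m q_{nm}\big(c_m^\top x_m+\mathbb E_m[\kappa]\big)\le\theta.\tag{2}$$
Unions of certificates are certificates. A certificate also remains one if we add a copy of one of its points with a larger $\theta$.

*Certificates give upper bounds.* We prove the following by induction on $k$. If $(x,\theta)\in F_n$, and $\omega$ has decisions $x$, last coordinate $\min\{\theta,U_n\}$ and $\omega^-\in\Theta_{a(n)}(\varphi^k)$, then $\omega\in\Theta_n(\varphi^k)$.

This is clear if $k=0$ or $\theta\ge U_n$. Assume it for $k$, and let $\theta<U_n$. By the hypothesis, convexity and validity, every covered pair satisfies $\omega(x',\min\{\theta',U_n\})\in\Theta_n(\varphi^k)$. The hypothesis at $m$ then gives $\varphi_m^k(\tilde x',x_m',\min\{\theta',U_n\})\le\kappa$ on the support of the measure. Convexity and Lemma 2(ii) yield $\varphi_m^k(\tilde x,x_m,\theta)\le\mathbb E_m[\kappa]$. Hence $V_n^k(\omega)\le\theta$, and Lemma 2(iii) completes the step.

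In particular, $\eta_\infty\le c_1^\top x+\theta$ for every $(x,\theta)\in F_1$.

*These bounds are arbitrarily accurate.* We claim that for every $(x,\theta)\in K_n$ and $\varepsilon>0$, some certificate on the subtree of $n$ contains $(x,\theta+\varepsilon)$. This is trivial at leaves. Assume it for the children of $n$. Choose a continuous strictly concave function $\psi$ of $\tilde x$ with values in $[\varepsilon/2,\varepsilon]$ on the convex hull of the feasible vectors $\tilde x$.

Let $p=(x,\theta)\in K_n$. For each child $m$, take an optimal $x_m$ in $\hat v_m^\infty(\omega(x,\theta))$. Apply $(*)$ to the extension of $\omega(x,\theta)$ by $x_m$ and $\theta_m=\varphi^\infty_m(w_m)$. This gives measures on tuples $(x',x_m',\theta',\kappa)$ that satisfy (2), with $((x',x'_m),\kappa)\in K_m$. There are two cases for each child.

- (a) We have $\tilde x'=\tilde x$ on the whole support. Then $x'_n=x_n$, so we may replace $(x',\theta')$ by $(x,\theta)$ without affecting feasibility or membership in $K_m$.
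- (b) Otherwise, $\mathbb E_m[\psi(\tilde x')]<\psi(\tilde x)$.

Choose $\sigma_p\in(0,\varepsilon/4]$ no larger than any of the gaps in case (b). Put $\theta^+=\theta+\psi(\tilde x)-\sigma_p$ and $p^+=(x,\theta^+)$.

Let $W$ be the polytope $\operatorname{conv}\{\bar x:x\in S_{[n]}\}$. For each vertex of $W$, put a corresponding point with last coordinate $U_n$ into $F_n$. Choose $t\in(0,1)$ with $tU_n<\sigma_p/2$. Because $W$ is a polytope, $(1-t)\bar x+tW$ is a neighborhood of $\bar x$ relative to $W$. Every $(x'',\theta'')\in K_n$ close enough to $p$ has $\bar x''$ in this neighborhood and satisfies
$$\theta''+\psi(\tilde x'')\ge\theta^++\sigma_p/2\ge(1-t)\theta^++tU_n.$$
So $(x'',\theta''+\psi(\tilde x''))$ is covered by $p^+$ and the vertices.

By compactness, finitely many points $p^+$ achieve this for all of $K_n$. Add them to $F_n$, together with the point $p^+$ for the pair prescribed in the claim. By $(*)$ and the concavity of $\psi$, the pair $(x',\theta_n'+\psi(\tilde x'))$ is then covered for every history in $\Theta_n(\varphi^\infty)$.

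It remains to verify (2) for each selected $p^+$. Replace $\theta'$ by $\theta^+$ in case (a), and by $\theta'+\psi(\tilde x')$ in case (b). In both cases the pairs are covered, and their mean last coordinate is at most $\theta^+$. Replace $\kappa$ by $\kappa+\varepsilon/4$. The induction hypothesis provides certificates for these finitely many points at the children. The last inequality in (2) holds because $\theta^+\ge\theta+\varepsilon/4$. Since $\theta^+\le\theta+\varepsilon$, the claim follows.

By $(*)$, $\eta_\infty$ is the minimum of $c_1^\top x+\theta$ over $K_1$. Hence certificates give upper bounds arbitrarily close to $\eta_\infty$.

*The algorithm.* For $k=1,2,\dots$, compute $\eta_k$ using a cyclic node sequence. Test whether some certificate, with at most $k$ points in each set and each measure, contains a root point with $c_1^\top x+\theta\le\eta_k+\varepsilon$. This is a first-order sentence over the reals with rational coefficients, so it is decidable [12]. The test eventually succeeds, and then $\eta_k\le\eta_\infty\le\eta_k+\varepsilon$. $\square$

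**Proof of Proposition 2.** *Upper bound.* Fix a viable $\lambda$, and let $K_k=A_k(\lambda)\cup B_k(\lambda)$. The *standard histories* of $x_1\in K_k$ have $\theta_1=\lambda$ and $\theta_t=0$ for $2\le t\le r$. We show by induction on $k$ that they lie in $\Theta_n(\varphi^k)$ at all nodes in stages up to $r$. This is clear for $k=0$.

Assume the claim for $k$, and let $m$ be the node in stage $r+1$ of scenario $1$. On standard histories, $w_m$ is an affine function of $u^1$ alone. Validity gives $\varphi_m^k=0$ for $x_1\in B_k(\lambda)$, since $Q_m=0$ there. By convexity and Lemma 4(i), the same holds for $x_1\in A_{k+1}(\lambda)$, and hence on all of $K_{k+1}$. Scenario $2$ is symmetric.

For $x_1\in K_{k+1}$, we thus have $V_1^k=\lambda$, and $V_n^k=0$ in stages $2,\dots,r$. Lemma 2(iii) completes the induction. All $K_k$ are non-empty, so $\eta_\infty\le\lambda$. Together with $\eta_\infty\le\eta^*=1$, this gives $\eta_\infty\le\operatorname{val}(R)$.

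*Lower bound.* Suppose that $\ell:=\eta_\infty<1$. Let $K$ be the compact set of minimizers of $\varphi_1^\infty$ on $X_1$, and fix $x\in K$.

Take a splitting of $(x,\ell)$ at the root. For each support point, split $(w_m,\varphi_m^\infty(w_m))$ at the next node $m$, and continue up to stage $r+1$. Since $s\ge r$, all these nodes remember $\theta_1$, as well as their copy of $u^i$. The means of both are therefore preserved. Composing the measures gives, for $i=1,2$, a measure $\nu_i$ on histories with
$$\mathbb E_{\nu_i}[u^i]=u^i(x),\qquad\mathbb E_{\nu_i}[\theta_1]\le\ell .$$
Composing the cost inequalities gives
$$\lambda(x)+\nu_1(x_1\in A)+\nu_2(x_1\in B)\le\ell.\tag{3}$$
Every support point has $\theta_1\ge\varphi_1^\infty(x_1)\ge\ell$. Hence both measures are supported on $x_1\in K$.

Suppose that $K\cap A\ne\emptyset$. Let $f$ be a linear function of $u^1$, and let $x$ maximize $f$ on $K\cap A$. By (3), $t:=\nu_1(x_1\in A)<1$. Hence $K\cap B\neq\emptyset$, and
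$$\max_{K\cap A}f\le t\max_{K\cap A}f+(1-t)\max_{K\cap B}f .$$
It follows that $\max_{K\cap A}f\le\max_{K\cap B}f$. Since $f$ was arbitrary, $u^1(K\cap A)\subseteq\operatorname{conv}u^1(K\cap B)$. This inclusion is trivial if $K\cap A=\emptyset$.

The second inclusion in (1) follows symmetrically. By (3), $\lambda\le\ell$ on $K$. Lemma 4(ii) thus gives a viable $\lambda\le\ell$. $\square$

**Proof of Theorem 3.** Take the instances $I(R_e)$. The big-$M$ constants can be chosen independently of $e$, so only the first-stage right-hand side varies. Propositions 1 and 2 give $\eta_\infty=\gamma_e$. Together with Lemma 2(i), this proves (i).

For (ii), given a Turing machine, compute an index $e$ such that $D_e$ is empty if the machine never halts, and contains all dyadic rationals in $[0,1)$ otherwise. Then $\gamma_e$ is $0$ or $1$, respectively.

For (iii), $\eta^*$ is computable, and $\eta_\infty=\eta^*$ means that for all $i\ge1$ there is a $k$ with $\eta_k>\eta^*-1/i$. This is a $\Pi^0_2$ condition. Deciding whether a computably enumerable set $M\subseteq\mathbb N$ is infinite is $\Pi_2^0$-complete [9, 11]. For $D_e=\{1-2^{-i}:i\in M\}$, we have $\gamma_e=1$ if and only if $M$ is infinite. $\square$

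**Proof of Proposition 3.** The first-stage cost is non-negative and vanishes exactly on layer $1$. So $\eta_k=0$ if and only if $\varphi_1^k$ vanishes somewhere on that layer.

*Suppose that $0$ is viable.* Let $K_k$ consist of $L_0$, $L_3$, and the images of $A_k(0)$ and $B_k(0)$ in $L_1$ and $L_2$. We show by induction that histories with $\xi\in K_k$ and all epigraph variables zero lie in $\Theta_n(\varphi^k)$ in stages up to $r$. This is clear for $k=0$.

Assume the claim for $k$. On these histories, $w_{m_1}$ and $w_{m_2}$ are affine functions of $\xi$. On $K_k$, validity gives $\varphi^k_{m_1}=0$ for even $j$ and $\varphi^k_{m_2}=0$ for odd $j$. It also bounds both functions by $3$.

Let $\xi\in K_{k+1}\cap L_1$. By Lemma 4(i), there is a point $\xi'\in\operatorname{conv}(K_k\cap L_2)$ with $(\xi')^1=2\xi^1$. The point $2\xi-\xi'$ has $j=0$, first block zero, and all coordinates in $[-8,8]$. It therefore lies in $\operatorname{conv}L_0$. By convexity, $\varphi_{m_1}^k=0$ at $\xi$. In the same way, using $L_3$, we find $\varphi_{m_2}^k=0$ on $K_{k+1}\cap L_2$.

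On $K_{k+1}$, the three values $\hat v^k_{m_i}$ are thus at most $(0,3,-3)$ for $j=0$, at most $(3,0,-3)$ for $j=3$, and zero otherwise. So $V_{n^*}^k\le0$. At earlier nodes, $V_n^k=0$ by the induction hypothesis. Lemma 2(iii) completes the induction.

Since $Z_{k+1}(0)\ne\emptyset$, the set $A_k(0)$ is non-empty. Hence $\eta_k=0$ for all $k$.

*Suppose that $\eta_\infty=0$.* Call a history in $\Theta_n(\varphi^\infty)$ a *zero history* if $\theta_n=0$. The root has a zero history with $j=1$.

Nodes in stages up to $r$ remember $x_1$, and the four possible pairs $(b,j)$ are the vertices of a parallelogram. A splitting at such a node therefore keeps $j$ fixed. Before stage $r$, Lemma 2(iv) applied to a zero history shows that the next node's approximation has mean zero, and so vanishes on the support. By induction, $n^*$ has a zero history with $j=1$.

Let $K^j$ be the set of vectors $\xi\in L_j$ that occur in zero histories at $n^*$. These sets are compact, and $K^1\ne\emptyset$.

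Take $\xi\in K^1$ and split a corresponding zero history at $n^*$. All support points are zero histories with $j=1$. On them, $\hat v_{m_3}^\infty=0$ and the other two values are non-negative. Hence $\varphi_{m_1}^\infty=0$ on the support of $\mu_{m_1}$.

Split each of these points once more at $m_1$, at level zero. Since $s\ge1$, node $m_1$ remembers $\theta_{n^*}$, whose mean is zero. All new support points therefore restrict to zero histories at $n^*$. The expected payment is zero, so $j$ is even on all of them. Both splittings preserve the mean of $\xi$, and thus
$$K^1\subseteq\operatorname{conv}(K^0\cup K^2).$$
The same argument at $m_2$ gives $K^2\subseteq\operatorname{conv}(K^1\cup K^3)$.

In each inclusion, the coordinate $j$ forces weight $1/2$ on each of the two layers. Let $A'\subseteq A_0(0)$ and $B'\subseteq B_0(0)$ correspond to $K^1$ and $K^2$. Comparing $\xi^1$ in the first inclusion and $\xi^2$ in the second gives (1). By Lemma 4(ii), $0$ is viable. $\square$

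**Proof of Theorem 4.** Take the instances $J(R_e)$. The parabola rules make $L_1$ non-empty, so $\eta_0=0$. By Propositions 1 and 3, some $\eta_k$ is positive if and only if $\gamma_e>0$. This is undecidable by the reduction in the proof of Theorem 3(ii).

For $r=1$ and $T=3$, the nodes $m_1$ and $m_2$ remember $\theta_1$ and a copy of $\xi$, which is everything except $b$. At $m_3$, the approximation is zero on its domain in either algorithm. $\square$

**Proof of Theorem 5.** Apply Theorem 1 if $s=0$ or $T\le r+1$, and Theorem 4 with $\gamma=0$ otherwise. $\square$

**Proof of Corollary 1.** Given such a function $f$, we could compute $\eta_{f(N)}$ by Lemma 2(i), and so decide the problem in Theorem 4. For $s\ge r$, a function that works on instances with $\eta_0=0$ and $\eta_\infty=\eta^*=1$ would decide the promise problem in Theorem 3(ii). $\square$
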